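# Ranking within contexts by cross-validation: oracle inequalities and minimax remainders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouni, Denis, Chauvel and Chambaz rank vehicles by safety in a given context of accident. Their oracle inequality, however, concerns pairs of records with independent contexts, and the score that it certifies can be wrong in every context. We extend the inequality to pairs that share their context, for bounded losses whose variance or margin condition holds in each context. The original inequality is, up to its constant, the case of a single context.

For ranking with $K$ algorithms, $m$ validation records, margin exponent $\alpha\in[0,1]$ and $d$ equiprobable contexts, the remainder is of order at most
$$\Big(\frac{\log K}{m}\Big)^{\frac{1+\alpha}{2}}+\Big(\frac{d\log K}{m^2}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
For every known law on countably many contexts, we determine the minimax order of the ranking remainder, when a fixed fraction of the data serves for validation and the margin constant is large enough. We also treat continuous contexts under Hölder conditions, with a matching lower bound in an explicit range of exponents.

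**Keywords:** conditional ranking, cross-validation, minimax rate, oracle inequality, U-statistic.

## 1 Introduction

### 1.1 Background

A safety rating should tell which of two vehicles better protects its occupants when the accident is otherwise the same. Ouni et al. [12] learn such a rating from police records by cross-validating a pairwise loss over $K$ algorithms. Their main theorem [12, Propositions 2 and 3] is an oracle inequality. With $m$ validation accidents and a margin exponent $\alpha$, the expected excess risk of the selected algorithm is at most $1+2\delta$ times that of the best one, plus a remainder of order $(\log K)/m^{1/(2-\alpha)}$.

That risk is *pooled*: the two records being compared have independent contexts. It does not control comparisons within a context. For instance, let the context $W$ and the vehicle $X$ be independent fair bits, and let the probability of a severe injury be $0.2+0.4W+0.2X$. The score $X$ orders the vehicles correctly in both contexts, and the score $(1+2W-X)/3$ reverses them in both. Their pooled excess risks are $0.075$ and $0.05$, so pooled cross-validation eventually prefers the second.

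We prove the oracle inequality for the *contextual* risk, in which the two records share their context. The difficulty is that few pairs in the sample do so, and none when the context is continuous.

### 1.2 Earlier work

The exponent $1/(2-\alpha)$ for pooled ranking is due to Clémençon, Lugosi and Vayatis [3]. Robbiano [13] studies aggregation by exponential weights for the same risk. The proof in [12] combines the argument of [18] with Arcones' inequality [1].

With $d$ equiprobable contexts, one can apply pooled results to the loss multiplied by $d\,\mathbf 1\{W=W'\}$. Write $L=\log(2K)$.

- The remainder of [12] becomes at least $dL/m$, which is void for $d\ge m$.
- The bounds for medians of U-statistics [9, 10] have a second-order term $\sqrt d\,L/m$. At $\alpha=0$, the optimal one turns out to be $\sqrt{dL}/m$.
- The inequality of Giné, Latała and Zinn [5] has the right Gaussian term, but adds $\sqrt d(L/m)^{3/2}+d(L/m)^2$.

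For unequal probabilities these bounds deteriorate with the rarest context, and for continuous contexts the reweighted loss does not exist.

Conditional U-statistics [16], covariate-adjusted ROC curves [7] and the consistency of ranking by query [4] have been studied. We know of no earlier minimax analysis of selection for the contextual ranking risk.

### 1.3 Results and methodology

Proposition 3 extends [12, Proposition 2] to the contextual risk, and Proposition 4 extends [12, Proposition 3]. Both assume that the law of the context is known and that the conditions of [12], or weaker ones, hold in each context. Proposition 5 dispenses with the known law, at the price of a missing-mass term and, if contexts are merged into cells, a larger bias. Proposition 7 gives lower bounds that hold for all procedures, including those that return a score outside the library.

The upper bounds rest on an exponential inequality for stratified U-statistics that stays accurate when most strata are empty. The lower bounds hide a Simpson's paradox in each stratum, so that an isolated record carries no information.

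Several devices are borrowed. Weighting the U-statistic of a stratum by its size is used in conditional independence testing [2, 11], and discarding the lightest strata in identity testing [17]. Second-order bias corrections, and lower bounds that perturb two nuisance functions with common hidden signs, come from Robins et al. [14, 15].

### 1.4 Organization of the article

Sections 2 and 3 introduce the model and the risk. Section 4 explains how to estimate the risk. Section 5 states the oracle inequalities. Section 6 applies them to discrete and continuous contexts and examines their optimality. Section 7 discusses the limitations. The longer proofs are in the appendix.

## 2 Records, contexts and their distribution

### 2.1 Modelling

We observe $n$ independent and identically distributed accidents. As in [12], each one supplies a single record for validation. A record $O=(W,V)$ has law $P$ on a standard Borel space. The context $W$ collects the variables held fixed in a comparison, and $V$ collects the others. A constant $W$ gives back the setting of [12]. We write $P_w$ for the law of $V$ given $W=w$.

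Fix a countable partition of the context space into *cells* $c$ with $p_c=P(W\in c)>0$. Let $P_c$ be the law of $V$ given $W\in c$. We write $\mu f=\int f\,d\mu$. For a symmetric kernel $f$, $\mu f$ denotes the function $v\mapsto\int f(v,\cdot)\,d\mu$. Finally, $0^0=1$.

### 2.2 Assumptions

Each statement specifies which of the following it uses.

**A1.** The law of $W$ is known.

**A2.** For some $\eta\le1/2$, $|dP_w/dP_c-1|\le\eta$ for all cells $c$ and all $w\in c$.

If $W$ is discrete and every cell is a single context, A2 holds with $\eta=0$. If $W$ is constant, both assumptions are void.

## 3 Statistical challenge: comparing records in a common context

A loss assigns to each $\theta\in\Theta$ and each context $w$ a symmetric kernel $\ell_w(\theta)(v,v')$. We suppose that some $\theta_0$ is optimal in every context, and set
$$\Delta_w=\ell_w(\theta)-\ell_w(\theta_0),\qquad \mathcal E_w(\theta)=P_w^{\otimes2}\Delta_w\ge0,\qquad \mathcal E(\theta)=E\,\mathcal E_W(\theta).$$
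The goal is to make the contextual excess risk $\mathcal E$ small.

The following index measures the cost of conditioning. For $a\ge1$ and $t>0$, let
$$\Gamma_a(t)=\sum_cp_c\min(1,t/p_c)^a.$$
For $\varepsilon>0$, the equation $t\,\Gamma_a(t)=\varepsilon$ has a unique root $t_a$. Define
$$\Xi_a(\varepsilon)=\Gamma_a(t_a)=\varepsilon/t_a.\tag{1}$$

If there are $d$ cells, then $\Gamma_a(t)\le dt$ and $\Gamma_a(t)\le(t/\min_cp_c)^a$. Hence
$$\Xi_a(\varepsilon)\le\sqrt{d\varepsilon},\qquad \Xi_a(\varepsilon)\le\big(\varepsilon/\min_cp_c\big)^{a/(a+1)}.\tag{2}$$
The second bound is an equality for $d\le1/\varepsilon$ equiprobable cells. Since $t_a$ increases with $\varepsilon$, we also have $\Xi_a(x\varepsilon)\le x\,\Xi_a(\varepsilon)$ for $x\ge1$.

## 4 Passing from pairs in a cell to pairs in a context

Let $f=(f_w)$ be a family of symmetric kernels. For two records in the same cell $c$, define
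$$f^\sharp\big((w,v),(w',v')\big)=f_w(v,v')+f_{w'}(v,v')-E\big[f_W(v,v')\mid W\in c\big],$$
where the expectation is assumed to exist. Under A1 this kernel is known. If the cell is a single context, it is just $f_w$. Its bias is of second order, with no regularity required of $w\mapsto f_w$.

**Lemma 1.** *If $f$ is bounded and $O,O'$ are independent draws from $P(\cdot\mid W\in c)$, then*
$$Ef^\sharp(O,O')=E\big[P_W^{\otimes2}f_W-(P_W-P_c)^{\otimes2}f_W\ \big|\ W\in c\big].$$

*Proof.* Both sides equal $E[(2P_W\otimes P_c-P_c^{\otimes2})f_W\mid W\in c]$. □

Now take $m\ge2$ independent records, of which $N_c$ fall in cell $c$. Put
$$\bar N_c=N_c\mathbf 1\{N_c\ge2\},\qquad \pi_c=1-(1-p_c)^{m-1}.$$
Then
$$E\bar N_c=mp_c\pi_c,\qquad \tfrac13\min(1,mp_c)\le\pi_c\le\min(1,mp_c).\tag{3}$$

For a symmetric kernel $g$ on records, let $U_c(g)$ be its average over the pairs of distinct records in $c$, with $U_c(g)=0$ if $N_c<2$. With $O,O'$ as in Lemma 1, set
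$$\sigma_{1c}^2=E\big[E[g(O,O')\mid O]^2\big],\qquad\sigma_{2c}^2=E\,g(O,O')^2.$$

**Lemma 2.** *There are numerical constants $\kappa_0,C>0$ such that, if $|g|\le1$ and $\sup_c|x_c|\le\kappa_0$, then $\Sigma=\sum_cx_c\bar N_cU_c(g)$ satisfies*
$$\log E\exp(\Sigma-E\Sigma)\le C\sum_cx_c^2\big(mp_c\pi_c\,\sigma_{1c}^2+\pi_c^2\,\sigma_{2c}^2\big).$$

The proof is in Section A.1. No cell contributes an additive constant to this bound, which is why the cells may far outnumber the records.

## 5 A meta-algorithm for contextual ranking

### 5.1 General losses and the oracle inequality

Consider $K\ge2$ algorithms. A random split $B_n$, independent of the data, reserves $m\ge2$ accidents for validation. Trained on the other accidents, algorithm $k$ returns $\widehat\theta_k\in\Theta$. Its cross-validated excess risk is
$$\widetilde{\mathcal E}(k)=E_{B_n}\mathcal E(\widehat\theta_k).$$

Throughout, $L=\log(2K)\le m$. Let $\varepsilon=L/m^2$ and
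$$t_*=\sup\Big\{t>0:\ t\sum_{c:\,p_c<t}p_c\le\varepsilon\Big\}.$$
Using the validation records, define the criterion and the selector
$$S(f)=\sum_{c:\,p_c\ge t_*}\frac{\bar N_c}{m\pi_c}\,U_c(f^\sharp),\qquad \widehat k\in\arg\min_kE_{B_n}S\big(\ell(\widehat\theta_k)\big).\tag{4}$$
Given the partition, the selector uses none of the constants or exponents below.

**Proposition 3.** *Assume A1 and A2. Suppose that there are $\beta\in[0,1]$, $\gamma\in[0,1)$ and $c_1,c_2,c_3>0$ such that, for all $\theta$ and $w$,*
$$|\Delta_w|\le c_1,\qquad \mathrm{Var}_{P_w}(P_w\Delta_w)\le c_2\,\mathcal E_w(\theta)^\beta,\qquad P_w^{\otimes2}|\Delta_w|\le c_3\,\mathcal E_w(\theta)^\gamma.\tag{5}$$
*Set $a=1/(1-\gamma)$. For every $\delta\in(0,1]$,*
$$E\,\widetilde{\mathcal E}(\widehat k)\le(1+2\delta)\,E\min_k\widetilde{\mathcal E}(k)+C\rho,\tag{6}$$
*where $C$ depends only on $c_1,c_2,c_3,\beta,\gamma,\delta$, and*
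$$\rho=(L/m)^{1/(2-\beta)}+\Xi_a(L/m^2)+\eta^{2a}.$$

The first two conditions in (5) are (12) and (13) of [12], imposed in each context. The third always holds with $\gamma=0$ and $c_3=c_1$.

If $W$ is constant, then $t_*=\pi_c=1$ and (4) is exactly the selector of [12]. In that case $\eta=0$ and $\Xi_a(\varepsilon)\le\sqrt L/m$, so $\rho\le2(L/m)^{1/(2-\beta)}$. Thus Proposition 3 contains [12, Proposition 2], up to the constant.

### 5.2 The case of ranking

Let $V=(X,Z)$ with $Z\in\{0,1\}$. Let $G_w$ and $G_c$ be the laws of $X$ under $P_w$ and $P_c$, and let $Q_0(w,x)=P(Z=1\mid W=w,X=x)$. For a score $\theta$ with values in $[0,1]$, put $\mathrm{sg}_\theta=\mathrm{sign}(\theta(w,x)-\theta(w,x'))$ and
$$\ell_w(\theta)\big((x,z),(x',z')\big)=\tfrac12\big\{|z-z'|-(z-z')\,\mathrm{sg}_\theta\big\}.$$
This is the loss of [12] averaged over the two orders of a pair, which changes neither the risk nor the U-statistic. With $\theta_0=Q_0$,
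$$\mathcal E_w(\theta)=\iint\big(Q_0(w,x)-Q_0(w,x')\big)_+(1-\mathrm{sg}_\theta)\,dG_w(x)\,dG_w(x').\tag{7}$$

Our margin condition, with $\alpha\in[0,1]$ and $A\ge1$, is
$$G_w\{x:Q_0(w,x)\in I\}\le A|I|^\alpha\quad\text{for every context $w$ and interval $I$.}\tag{8}$$
By Markov's inequality, it follows from condition (16) of [12] in each context. It is void for $\alpha=0$.

In place of A2, we measure separately how the vehicles and the outcomes vary across a cell:
$$|dG_w/dG_c-1|\le\eta_1,\qquad\sup_x|Q_0(w,x)-Q_0(w',x)|\le\eta_2\qquad(w,w'\in c).\tag{9}$$

**Proposition 4.** *Let $\delta\in(0,1]$. Assume A1, (8), and (9) with $\eta_1\le\sqrt\delta/5$. Then (6) holds with $C=C(A,\alpha,\delta)$ and*
$$\rho=(L/m)^{(1+\alpha)/2}+\Xi_{1+\alpha}(L/m^2)+(\eta_1\eta_2)^{1+\alpha}.$$

Since $(1+\alpha)/2\ge1/(2-\alpha)$, the case of constant $W$ contains [12, Proposition 3], again up to the constant.

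### 5.3 When the law of the context is unknown

Put $f^\flat((w,v),(w',v'))=\frac12(f_w+f_{w'})(v,v')$, and replace $S$ in (4) by
$$S^\flat(f)=\sum_c\frac{\bar N_c}{m}\,U_c(f^\flat).$$
This criterion depends only on the data and the partition. Let $M_0=\sum_cp_c(1-p_c)^{m-1}$ be the probability that a given validation record is alone in its cell.

**Proposition 5.** *For the selector based on $S^\flat$, Propositions 3 and 4 hold without A1, after $M_0$ is added to $\rho$ and the following changes are made.*

- *In Proposition 3, $\eta^{2a}$ becomes $\eta^a$.*
- *In Proposition 4, $(\eta_1\eta_2)^{1+\alpha}$ becomes $\eta_2^{1+\alpha}$, and $\eta_1\le\delta/12$ is required.*

If every $p_c$ is at least $2(\log m)/m$, then $M_0\le1/m$ is negligible. Propositions 3–5 are proved in Section A.2.

## 6 Application to two kinds of contexts

### 6.1 Discrete contexts

Take single contexts as cells, so that $\eta_1=\eta_2=0$. For $d\le m^2/L$ equiprobable contexts, Proposition 4 gives
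$$\rho=\Big(\frac Lm\Big)^{\frac{1+\alpha}2}+\Big(\frac{dL}{m^2}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
Conditioning is therefore free, in order of magnitude, as long as $d\le m(L/m)^{\alpha/2}$. The remainder vanishes whenever $L=o(m)$ and $d=o(m^2/L)$, even if almost every record is alone in its context.

For a Zipf law $p_c\propto c^{-z}$ with $z>1$, note that $\Gamma_a(t)$ lies between $\sum_{p_c<t}p_c$ and $\sum_c\min(p_c,t)$. Both are of order $t^{1-1/z}$ as $t\to0$. The cost of conditioning is then of order $(L/m^2)^{(z-1)/(2z-1)}$, whatever the margin exponent.

### 6.2 Continuous contexts

Let $W$ have a density at least $\Lambda_0>0$ on $[0,1]^D$, equipped with the supremum norm. Suppose that, for all $w\ne w'$ and all $x$,
$$G_w\le\big(1+\Lambda_1|w-w'|^{s_1}\big)G_{w'},\qquad|Q_0(w,x)-Q_0(w',x)|\le\Lambda_2|w-w'|^{s_2},\tag{10}$$
where $s_1\in[0,1]$, $s_2\in(0,1]$ and $\Lambda_1,\Lambda_2>0$. We assume no regularity in $x$, and none of the candidate scores. Put $s=s_1+s_2$, and take as cells the cubes of side
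$$b=1\big/\big\lceil\varepsilon^{-1/((2+\alpha)s+D)}\big\rceil.\tag{11}$$

**Corollary 6.** *In this setting, let $\delta\in(0,1]$ and assume A1 and (8). If $s_1=0$, assume also $\Lambda_1\le\sqrt\delta/5$. Then (6) holds with*
$$\rho=\Big(\frac Lm\Big)^{\frac{1+\alpha}2}+\Big(\frac L{m^2}\Big)^{\frac{(1+\alpha)s}{(2+\alpha)s+D}},\tag{12}$$
*and $C$ depends only on $A,\alpha,\delta,D$, the $s_i$ and the $\Lambda_i$.*

*Proof.* Condition (9) holds with $\eta_i=\Lambda_ib^{s_i}$. If $\eta_1>\sqrt\delta/5$, then $s_1>0$ and $b$ is bounded below. So is $\rho$, and (6) is trivial because $\mathcal E\le1$. Otherwise, apply Proposition 4 and (2) with $\min_cp_c\ge\Lambda_0b^D$. □

The first term of (12) dominates when $D\le(2-\alpha)s$. For $\alpha=0$ and fixed $K$, the second is $m^{-2s/(2s+D)}$, the rate found in [14, 15] for functionals of two Hölder nuisance functions.

### 6.3 Optimality

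**Proposition 7.** *Let $K\ge2$, $L=\log(2K)\le n$, $\alpha\in[0,1]$, and let $X$ range over $[0,1]$.*

*(i) There are numerical constants $A_0,C$ with the following property. Fix any law $(p_c)$ on countably many contexts and any $A\ge A_0$. There exist scores $\theta_1,\dots,\theta_K$ such that, for every score $\widehat\theta$ built from $n$ independent records, some $P$ with this law of contexts satisfies (8), $\min_k\mathcal E(\theta_k)=0$, and*
$$E\,\mathcal E(\widehat\theta)\ge C^{-1}\big\{(L/n)^{(1+\alpha)/2}+\Xi_{1+\alpha}(L/n^2)\big\}.$$

*(ii) Suppose that $\alpha\le s_2/(s_1+s_2)$. The same statement holds for $W$ uniform on $[0,1]^D$, with $P$ also satisfying (10), and with the braces replaced by (12) evaluated at $m=n$. Here $A_0$ and $C$ depend on $D,\Lambda_1,\Lambda_2$.*

The proof is in Section A.3. Fixed scores are particular algorithms. Hence, when $m/n$ is bounded below and $A\ge A_0$, Proposition 4 is minimax optimal for every discrete law of the context, and Corollary 6 is optimal in the range (ii). That range includes every smoothness when $\alpha=0$, and every $\alpha$ when $s_1=0$.

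The oracle has zero excess risk in Proposition 7, so enlarging the leading constant in (6) would not reduce the remainder.

## 7 Discussion

The cost of ranking within contexts depends on the sample through $L/m^2$, that is, through the number of pairs. For discrete contexts, one selector attains the optimal cost for all margin exponents.

The results have the following limits.

- For continuous contexts, the side (11) depends on $s$ and $\alpha$, and we do not know the minimax rate when $\alpha>s_2/(s_1+s_2)$.
- We do not claim that the extra terms in Proposition 5 are optimal.
- As in [12], the guarantee concerns the estimators trained on the splits, and not an estimator refitted on all the data.

## A Appendix

### A.1 Proof of Lemma 2

In this section $C$ is numerical and may change from line to line.

*Step 1: one cell.* Let $O_1,\dots,O_N$ be independent with law $\mu$, where $N\ge2$, and let $U$ be their U-statistic with kernel $g$. Put $g_1=\mu g$, $\sigma_1^2=\mu g_1^2$ and $\sigma_2^2=\mu^{\otimes2}g^2$. We claim that
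$$\log E\exp\{xN(U-EU)\}\le Cx^2(N\sigma_1^2+\sigma_2^2),\qquad|x|\le1/36.\tag{13}$$

Let $M=\lfloor N/2\rfloor$ and $y=xN/M$, so that $|y|\le3|x|\le1/12$. The statistic $U$ is the average, over permutations of the sample, of
$$\bar U=M^{-2}\sum_{i,j\le M}g(O_i,O_{M+j}).$$
By Jensen's inequality, as in [6], it suffices to treat $\bar U$. With $\widehat g(o)=M^{-1}\sum_{j\le M}g(o,O_{M+j})$,
$$M(\bar U-EU)=\sum_{i\le M}\big(\widehat g(O_i)-\mu\widehat g\big)+\sum_{j\le M}\big(g_1(O_{M+j})-\mu g_1\big)=:R_1+R_2.$$

If $|Y|\le1$ and $|z|\le1$, then $Ee^{z(Y-EY)}\le\exp(z^2EY^2)$. This gives $Ee^{2yR_2}\le\exp(4y^2M\sigma_1^2)$. Applying the same fact conditionally on $\widehat g$, and then Jensen's inequality, we get
$$Ee^{2yR_1}\le E\exp(4y^2M\mu\widehat g^{\,2})\le e^{8y^2M\sigma_1^2}\int E\exp\big\{8y^2M(\widehat g(o)-g_1(o))^2\big\}\,d\mu(o).$$

Let $\xi_j$ be independent uniform signs. By symmetrization, the integrand is at most
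$$E\exp\Big\{\frac{32y^2}M\Big(\sum_j\xi_jg(o,O_{M+j})\Big)^2\Big\}\le E\Big(1-\frac{64y^2}M\sum_jg(o,O_{M+j})^2\Big)^{-1/2}.$$
Here we used that the even moments of a Rademacher sum are at most those of the Gaussian variable with the same variance. Since $(1-z)^{-1/2}\le1+z$ on $[0,1/2]$, the integral is at most $1+64y^2\sigma_2^2$. The Cauchy–Schwarz inequality now yields (13).

*Step 2: one count.* We claim that
$$\log E\exp\{z(\bar N_c-E\bar N_c)\}\le Cz^2mp_c\pi_c,\qquad|z|\le1.\tag{14}$$

If $mp_c\le1$, use $e^t\le1+t+t^2e^{|t|}$ and
$$E\bar N_c^2e^{\bar N_c}\le\sum_{k\ge2}k^2e^k\frac{(mp_c)^k}{k!}\le C(mp_c)^2.$$
If $mp_c>1$, write $\bar N_c=N_c-\mathbf 1\{N_c=1\}$. The Cauchy–Schwarz inequality, the binomial moment generating function and Hoeffding's lemma give the bound $Cz^2(mp_c+1)$. In both cases, (14) follows from (3).

Also $P(N_c\ge2)\le\min(1,mp_c)^2\le9\pi_c^2$. Therefore, for $z\in[0,1]$,
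$$\log Ee^{z\bar N_c}\le Cz\,mp_c\pi_c,\qquad\log Ee^{z\mathbf 1\{N_c\ge2\}}\le Cz\,\pi_c^2.\tag{15}$$

*Step 3: all cells.* By Fatou's lemma, we may assume that finitely many $x_c$ are nonzero. Multinomial counts are negatively associated [8]. Thus
$$E\prod_cF_c(N_c)\le\prod_cEF_c(N_c)\tag{16}$$
for nonnegative functions $F_c$ that are all nondecreasing or all nonincreasing.

Let $\bar g_c$ be the mean of $g$ in cell $c$, so that $\bar g_c^2\le\sigma_{1c}^2$. Write $\Sigma-E\Sigma=\Sigma_0+\Sigma_++\Sigma_-$, where
$$\Sigma_0=\sum_cx_c\bar N_c(U_c(g)-\bar g_c),\qquad\Sigma_\pm=\sum_{c:\,\pm x_c\bar g_c>0}x_c\bar g_c(\bar N_c-E\bar N_c).$$
By Hölder's inequality, it suffices to bound $Ee^{3\Sigma_0}$ and $Ee^{3\Sigma_\pm}$. For $\Sigma_\pm$, use (16) and (14).

Given the cells of the records, the $U_c(g)$ are independent. So (13) gives
$$Ee^{3\Sigma_0}\le E\prod_c\exp\big\{Cx_c^2(\bar N_c\sigma_{1c}^2+\mathbf 1\{N_c\ge2\}\sigma_{2c}^2)\big\}.$$
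Apply (16), then the Cauchy–Schwarz inequality and (15) to each factor. All the range restrictions hold if $\kappa_0$ is small enough. □

### A.2 Proofs of Propositions 3, 4 and 5

Here $C$ depends on the constants listed in the statements. We fix $\theta$ and drop it from the notation.

We first establish, with a suitable $\omega\ge0$, the following estimates for all $w\in c$ and all $\mu,\nu\in\{P_w,P_c\}$:
$$\mu[(\nu\Delta_w)^2]\le C(\mathcal E_w^\beta+\omega\mathcal E_w^\gamma),\qquad(\mu\otimes\nu)\Delta_w^2\le C\mathcal E_w^\gamma,\tag{17}$$
$$|(P_w-P_c)^{\otimes2}\Delta_w|\le\tfrac\delta6\mathcal E_w+C\omega\mathcal E_w^\gamma.\tag{18}$$

*The estimates for Proposition 3.* Take $\omega=\eta^2$. By A2, $P_c\le2P_w$ and $|P_w-P_c|\le2\eta P_w$. With (5), this gives (18) and the second part of (17). For the first part, combine
$$|\nu\Delta_w|\le|P_w\Delta_w|+2\eta P_w|\Delta_w|$$
with $P_w[(P_w\Delta_w)^2]\le(c_2+c_1^{2-\beta})\mathcal E_w^\beta$ and $P_w[(P_w|\Delta_w|)^2]\le c_1c_3\mathcal E_w^\gamma$.

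*The estimates for Proposition 4.* Take $c_1=1$, $\gamma=\alpha/(1+\alpha)$, $\beta=2\gamma$ and $\omega=\eta_1\eta_2$. Then $a=1+\alpha$ and $1/(2-\beta)=(1+\alpha)/2$.

Write $Q=Q_0(w,\cdot)$ and $\Phi=(\mathrm{sg}_{Q_0}-\mathrm{sg}_\theta)/2$. The kernel $\Phi$ is antisymmetric, $|\Phi|\le1$, and $\Delta_w=(z-z')\Phi(x,x')$. Moreover, $(Q(x)-Q(x'))\Phi(x,x')\ge0$. Let
$$q(x)=\int|Q(x)-Q(x')|\,|\Phi(x,x')|\,dG_w(x'),\qquad\text{so that}\quad G_wq=\mathcal E_w.$$
Splitting according to whether $|Q(x)-Q(x')|\le t$ gives
$$\int|\Phi(x,\cdot)|\,dG_w\le\inf_{t>0}\{A(2t)^\alpha+q(x)/t\}\le(2A+1)\,q(x)^\gamma.$$
Since $2\gamma\le1$, Jensen's inequality yields $G_w[(G_w|\Phi|)^2]\le C\mathcal E_w^\beta$ and $G_w^{\otimes2}|\Phi|\le C\mathcal E_w^\gamma$. As $|\Delta_w|\le|\Phi|$ and $G_c\le2G_w$, (17) follows.

Let $\bar Q$ be the regression function of $Z$ on $X$ under $P_c$. It is a weighted average of the $Q_0(w',\cdot)$ over $w'\in c$, so $|Q-\bar Q|\le\eta_2$. Put $\Upsilon=G_w-G_c$, which satisfies $|\Upsilon|\le2\eta_1G_w$. By antisymmetry,
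$$\begin{aligned}(P_w-P_c)^{\otimes2}\Delta_w&=2\big((QG_w-\bar QG_c)\otimes\Upsilon\big)\Phi\\&=\iint(Q(x)-Q(x'))\,\Phi\,d\Upsilon(x)\,d\Upsilon(x')+2\iint(Q-\bar Q)(x)\,\Phi\,dG_c(x)\,d\Upsilon(x').\end{aligned}$$
The absolute value is at most $4\eta_1^2\mathcal E_w+8\eta_1\eta_2G_w^{\otimes2}|\Phi|$. This proves (18), because $4\eta_1^2\le\delta/6$.

*From the estimates to the oracle inequality.* Write $\Xi=\Xi_a(\varepsilon)$, $\rho=(L/m)^{1/(2-\beta)}+\Xi+\omega^a$ and $\mathcal E_c=E[\mathcal E_W\mid W\in c]$. We use the elementary inequalities
$$xy^\gamma\le y+x^a,\qquad y^\beta\le\rho^{\beta-1}(y+\rho)\qquad(x,y\ge0).\tag{19}$$

The function $t\mapsto\sum_{p_c<t}p_c$ is left-continuous and bounded by $\Gamma_a$. Hence $t_*\ge t_a$, and the discarded cells have total mass at most $\varepsilon/t_*\le\Xi$. Lemma 1, (3), (18) and (19) therefore bound the bias:
$$|ES(\Delta)-\mathcal E|\le\tfrac\delta6\mathcal E+C\omega\mathcal E^\gamma+c_1\Xi\le\tfrac\delta3\mathcal E+C\rho.\tag{20}$$

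We turn to the fluctuations. In cell $c$, the conditional mean of $\Delta^\sharp(O,O')$ given $O=(w,v)$ is
$$(P_c\Delta_w)(v)+E\big[(P_W\Delta_W)(v)-(P_c\Delta_W)(v)\mid W\in c\big].$$
By (17) and Jensen's inequality, the kernel $\Delta^\sharp$, which is bounded by $3c_1$, satisfies
$$\sigma_{1c}^2\le C(\mathcal E_c^\beta+\omega\mathcal E_c^\gamma),\qquad\sigma_{1c}^2\le\sigma_{2c}^2\le C\mathcal E_c^\gamma.\tag{21}$$

Take $\lambda=\kappa L/\rho$ with a small constant $\kappa$. Since $\rho\ge L/m$ and $\rho\ge\varepsilon/t_a$, we have $\lambda\le\kappa m$ and $\lambda\le\kappa m^2t_a$. By (3), $\lambda/(m\pi_c)\le3\kappa$ in every retained cell. Lemma 2 thus applies after rescaling the kernel. Using $1/\pi_c\le3+3/(mp_c)$, we obtain
$$\frac1\lambda\log Ee^{\pm\lambda(S(\Delta)-ES(\Delta))}\le C\frac\lambda m(\mathcal E^\beta+\omega\mathcal E^\gamma)+C\frac\lambda{m^2}\sum_{p_c\ge t_a}\mathcal E_c^\gamma,\tag{22}$$
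where $C$ does not depend on $\kappa$.

By (19) and $\rho^{2-\beta}\ge L/m$, both $(\lambda/m)\mathcal E^\beta$ and $(\lambda/m)\omega\mathcal E^\gamma$ are at most $\kappa(\mathcal E+\rho)$. Likewise,
$$\frac\lambda{m^2}\sum_{p_c\ge t_a}\mathcal E_c^\gamma\le\kappa\sum_{p_c\ge t_a}p_c\,\frac{t_a}{p_c}\,\mathcal E_c^\gamma\le\kappa\big(\mathcal E+\Gamma_a(t_a)\big)\le\kappa(\mathcal E+\rho).$$
Fix $\kappa$ small enough that (22) is at most $\frac\delta6(\mathcal E+\rho)$.

Now condition on $B_n$ and on the training accidents. Let $S_k$ be $S(\Delta)$ at $\theta=\widehat\theta_k$, and set
$$R=\max_k\Big\{|S_k-ES_k|-\tfrac\delta6\big(\mathcal E(\widehat\theta_k)+\rho\big)\Big\}.$$
Then $Ee^{\lambda R}\le2K$, so $ER\le L/\lambda=\rho/\kappa$. By (20), for every $k$,
$$|E_{B_n}S_k-\widetilde{\mathcal E}(k)|\le\tfrac\delta2\widetilde{\mathcal E}(k)+E_{B_n}R+C\rho.$$
Since $S$ is linear, $\widehat k$ minimizes $E_{B_n}S_k$. Consequently,
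$$(1-\tfrac\delta2)\,\widetilde{\mathcal E}(\widehat k)\le(1+\tfrac\delta2)\min_k\widetilde{\mathcal E}(k)+2E_{B_n}R+C\rho.$$
Take expectations and use $(1+\delta/2)/(1-\delta/2)\le1+2\delta$. This proves Propositions 3 and 4. □

*Proof of Proposition 5.* Take $\omega=\eta$ in the general case and $\omega=\eta_2$ for ranking. Then (17) still holds, and it gives (21) for $\Delta^\flat$ in the same way.

The mean of $\Delta^\flat$ in cell $c$ is $E[(P_W\otimes P_c)\Delta_W\mid W\in c]$. In the general case, $|(P_w\otimes P_c)\Delta_w-\mathcal E_w|\le2\eta c_3\mathcal E_w^\gamma$. For ranking,
$$(P_w\otimes P_c)\Delta_w=\iint(Q(x)-\bar Q(x'))\,\Phi\,dG_w(x)\,dG_c(x'),$$
which differs from $\mathcal E_w$ by at most $2\eta_1\mathcal E_w+2\eta_2G_w^{\otimes2}|\Phi|$, with $2\eta_1\le\delta/6$. Cell $c$ now has expected weight $p_c\pi_c$, and $\sum_cp_c(1-\pi_c)=M_0$. So (20) holds for $S^\flat$ with $c_1M_0$ added.

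Apply Lemma 2 with weights $\pm\lambda/m$. The cells with $p_c\ge t_a$ contribute as in (22). Since $\pi_c^2\le mp_c$, the other cells add at most $C(\lambda/m)\sum_{p_c<t_a}p_c\le C\kappa\Xi$. The rest of the proof is unchanged. □

### A.3 Proof of Proposition 7

We use the following standard fact.

**(F)** If $K\ge2$ laws all have Kullback–Leibler divergence at most $\frac1{10}\log K$ from a common reference law, then every estimator of their index errs with probability at least $1/4$ under one of them.

It follows from Fano's inequality for $K\ge4$ and from Pinsker's inequality for $K=2,3$.

The spaces used below for $X$ embed measurably in $[0,1]$, and we set all functions to $1/2$ off their images. In this section $\varepsilon=L/n^2$, and $\kappa\le1/64$ is a small constant. It suffices to obtain each of the two terms separately.

*Step 1: a family of laws.* Take $u\in(0,1/4]$ and, for each cell, an integer $J_c\ge1$ and a number $0<r_c\le1/(32J_c)$. Put $h_c=ur_c$. Let $\varphi$ be a $[0,1]$-valued function of the context, with $P(\varphi(W)=1\mid W\in c)\ge\varphi_0>0$ for all $c$.

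Given $W=w\in c$, let $X=(j,T,\xi)$. The *block* $j$ is uniform on $\{1,\dots,J_c\}$, $T$ is uniform on $[0,1]$ and independent of $j$, and $\xi\in\{-1,1\}$. For arrays of signs $\zeta=(\zeta_{cj})$ and $\psi=(\psi_{cj})$, define
$$P(\xi\mid w,j,T)=\tfrac12\big(1+\psi_{cj}u\varphi(w)\xi\big),\qquad Q^\circ=\tfrac14+\tfrac j{4J_c}+h_cT,$$
$$\theta_\zeta=Q^\circ+\zeta_{cj}h_c\varphi(w)^2\xi,\qquad Q_0=\theta_\zeta-\zeta_{cj}\psi_{cj}r_c\varphi(w).$$

Both $\theta_\zeta$ and $Q_0$ lie within $3/(64J_c)$ of $\frac14+\frac j{4J_c}$. They therefore take values in $[1/4,3/4]$ and order distinct blocks by $j$. For a given context and block, they differ by a constant. Hence $\mathcal E(\theta_\zeta)=0$, whatever $\psi$ is.

Given $w$, an interval of length $t\le1$ meets the ranges of at most $4J_ct+2$ blocks. In each block, $Q_0$ has a density bounded by $1/h_c$. The probability of the interval is thus at most
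$$(4t+2/J_c)\min(1,t/h_c)\le\big(4+2/(J_ch_c^\alpha)\big)t^\alpha.\tag{23}$$

*Step 2: information.* Draw the signs $\psi_{cj}$ independently and uniformly. Condition on the variables $(W,j,T)$ of all the records, whose law involves neither $\zeta$ nor $\psi$. The groups of records indexed by $(c,j)$ are then independent. In a group of $N$ records, let $F_\pm$ be the law of their variables $(\xi,Z)$ when $\zeta_{cj}=\pm1$.

If $N=1$, then $\xi$ is uniform and $E[\psi_{cj}\mid\xi]=u\varphi\xi$. It follows that $E[Z\mid\xi]=Q^\circ$, so $F_+=F_-$.

For $N\ge2$, we use the squared Hellinger distance $H^2(F,F')=\sum(\sqrt F-\sqrt{F'})^2$ and the triangular discrimination $\mathrm{TD}(F,F')=\sum(F-F')^2/(F+F')$. They satisfy $H^2\le\mathrm{TD}\le2H^2$.

Let $\widetilde F_\pm$ be the laws obtained by deleting the term $\zeta_{cj}h_c\varphi^2\xi$ from $Q_0$. Since $H^2$ is convex and subadditive over products, $H^2(F_\pm,\widetilde F_\pm)\le CNh_c^2$. After the deletion, the $\xi$'s and the $Z$'s are independent given $\psi_{cj}$. Thus
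$$\widetilde F_\pm=\tfrac12(\mu_+\otimes\nu_\pm+\mu_-\otimes\nu_\mp)$$
for product laws with $H^2(\mu_+,\mu_-)\le CNu^2$ and $H^2(\nu_+,\nu_-)\le CNr_c^2$. Both the sum and the difference of $\widetilde F_+$ and $\widetilde F_-$ factorize, so
$$\mathrm{TD}(\widetilde F_+,\widetilde F_-)=\tfrac12\,\mathrm{TD}(\mu_+,\mu_-)\,\mathrm{TD}(\nu_+,\nu_-)\le CN^2h_c^2.$$
By the triangle inequality for $H$, we get $H^2(F_+,F_-)\le CN(N-1)h_c^2$ for every $N$.

With $\bar F=(F_++F_-)/2$,
$$\mathrm{KL}(F_\pm,\bar F)\le\chi^2(F_\pm,\bar F)=\tfrac12\mathrm{TD}(F_+,F_-)\le H^2(F_+,F_-).$$
Take the reference law that uses $\bar F$ in every group. Since $EN(N-1)\le(np_c/J_c)^2$, for every $\zeta$ the law of the sample, averaged over $\psi$, has divergence from this reference at most
$$Cn^2\sum_cp_c^2h_c^2/J_c.\tag{24}$$

*Step 3: separation.* Put $\varpi_{cj}=p_ch_c/J_c^2$ and $\Pi=\sum_{c,j}\varpi_{cj}=\sum_cp_ch_c/J_c$. Suppose that
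$$\Pi\ge16(\log K)\sup_{c,j}\varpi_{cj}.\tag{25}$$
By Hoeffding's inequality, two independent uniform arrays of signs differ on a set of $\varpi$-weight less than $\Pi/4$ with probability at most $\exp\{-\Pi/(8\sup\varpi_{cj})\}\le K^{-2}$. So there are arrays $\zeta^1,\dots,\zeta^K$ that differ pairwise on sets of weight at least $\Pi/4$. The library consists of the scores $\theta_{\zeta^k}$.

For an arbitrary score $\theta$, with $T'$ an independent copy of $T$, define
$$y_{cj}(\theta)=E\big[\mathrm{sign}\{\theta(W,j,T,1)-\theta(W,j,T',-1)\}\ \big|\ W\in c,\ \varphi(W)=1\big],$$
$$d_k(\theta)=\sum_{c,j}\varpi_{cj}\big(1-\zeta^k_{cj}\,y_{cj}(\theta)\big).$$
These quantities do not involve $\psi$, and $d_k(\theta)+d_l(\theta)\ge\Pi/2$ for $k\ne l$.

Under $(\zeta^k,\psi)$, restrict (7) to contexts with $\varphi=1$ and to pairs in the same block with $\xi=\zeta^k_{cj}=-\xi'$. Given the block, these values of $(\xi,\xi')$ have probability $(1-u^2)/4\ge1/5$, and the gap in $Q_0$ is at least $h_c$. Hence $\mathcal E(\theta)\ge\varphi_0d_k(\theta)/5$.

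Estimate $k$ by a minimizer of $d_k(\widehat\theta)$. An error forces $d_k(\widehat\theta)\ge\Pi/4$ at the true index. If (25) holds and (24) is at most $\frac1{10}\log K$, then (F) provides $k$ and $\psi$ under which
$$E\,\mathcal E(\widehat\theta)\ge\varphi_0\Pi/80.\tag{26}$$

*Step 4: the first term.* This term needs only a simpler family. Let $\tau=\sqrt{L/n}$, $J=\lceil\tau^{-\alpha}\rceil$ and $h=\kappa\tau$. Independently of $W$, draw $X=(j,T,\xi)$ uniformly from $\{1,\dots,J\}\times[0,1]\times\{-1,1\}^K$. Under the $k$th law, set
$$Q_0=\theta_k=\tfrac14+\tfrac j{4J}+hT+h\xi_k.$$
Condition (10) is trivial, and the computation (23) gives (8) with $A=4+2/\kappa$.

The divergence of the sample from the law without the term $h\xi_k$ is at most $Cnh^2$. This is at most $\frac1{10}\log K$ for small $\kappa$, because $L\le2\log K$.

For $k\ne l$, the event $\{j=j',\ \xi_k=\xi_l'=1,\ \xi_k'=\xi_l=-1\}$ has probability $1/(16J)$. On it, $\theta_k$ and $\theta_l$ order the pair in opposite ways, with gaps at least $h$. By (7), the excess risks of any score under these two laws add up to at least $h/(8J)$. Estimating $k$ by the law under which $\widehat\theta$ has the least excess risk, (F) gives
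$$E\,\mathcal E(\widehat\theta)\ge\frac h{64J}\ge\frac\kappa{128}(L/n)^{(1+\alpha)/2}$$
under one of the laws.

*Step 5: the second term in (i).* Let $t=t_{1+\alpha}$ and $\Xi=\Xi_{1+\alpha}(\varepsilon)$. If $\Xi<6L/n$, Step 4 suffices. Otherwise, put $\tau_c=\min(1,t/p_c)$ and choose
$$\varphi=1,\qquad u=1/4,\qquad r_c=\kappa\tau_c,\qquad J_c=\lceil\tau_c^{-\alpha}\rceil.$$
Then $r_cJ_c\le2\kappa\le1/32$, and (23) gives (8) with $A=4+8/\kappa$.

Since $p_c\tau_c\le t$, the quantity (24) is at most $C\kappa^2n^2t\,\Xi=C\kappa^2L$, which is small enough for small $\kappa$. Moreover, $\Pi\ge\kappa\Xi/8$ and $\sup\varpi_{cj}\le\kappa t/4$. Their ratio is at least $\Xi^2/(2\varepsilon)\ge18L$, so (25) holds. Inequality (26) completes the proof of (i).

*Step 6: the second term in (ii).* Use the cubes of side (11), with $\varepsilon=L/n^2$. The target term is of order $b^{(1+\alpha)s}$. If $b^s<4L/n$, Step 4 suffices. Otherwise, choose
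$$\varphi(w)=\min\{1,4\,\mathrm{dist}(w,\partial c)/b\}\ \ (w\in c),\qquad u=\kappa b^{s_1},\qquad r_c=\kappa b^{s_2},\qquad J_c=\lceil b^{-\alpha s}\rceil.$$
Here $\varphi_0=2^{-D}$. The assumption $\alpha s\le s_2$ ensures $r_cJ_c\le2\kappa\le1/32$, and (23) gives (8) with $A=4+2/\kappa^2$.

The function $\varphi$ vanishes on the boundaries of the cubes. Multiplying $\varphi$ or $\varphi^2$ by a sign on each cube therefore gives a function that is bounded by $1$ and $8/b$-Lipschitz. Its increments are at most $8(|w-w'|/b)^{s_i}$ for $i=1,2$. Hence (10) holds when $16\kappa\le\min(\Lambda_1,\Lambda_2)$.

By (11), $b^{D+(2+\alpha)s}\le\varepsilon$, so (24) is at most $C\kappa^4L$. The weights $\varpi_{cj}$ are all equal, and their number is at least $b^{-D-\alpha s}\ge b^{2s}/\varepsilon\ge16L$, which gives (25). Finally, $\Pi\ge\kappa^2b^{(1+\alpha)s}/2$, and (26) completes the proof. □
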